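# How Much Unlabeled Data Does Efficient Kernel Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled trajectories can replace most reward labels in offline reinforcement learning (RL), provided that they cover the problem well. We determine what it costs to collect such trajectories when the ball of a reproducing kernel Hilbert space is Bellman complete. With $d$ features and horizon $H$, polynomially many episodes are known to suffice if computation is unlimited. We prove that, once $d$ exceeds a fixed power of $H$, every learner needs either $d^{\Omega(\log H)}$ transitions or $\exp(d^{\Omega(1)})$ evaluations of the feature map. This holds even with a known reward, a simulator and a free greedy step. We match this bound with an algorithm that collects quasi-polynomially many unlabeled episodes and then solves a task offline from polynomially many labels. It needs no coverage or explorability assumption and applies to infinite-dimensional kernels. For polynomially decaying kernels, our upper and lower bounds both take the form $\varepsilon^{-H^{\Theta(1)}}$, where $\varepsilon$ is the target accuracy.

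## 1 Introduction

Observing a system is usually cheaper than judging how well it performs a task. Hu et al. (2023) showed how to exploit this in linear Markov decision processes (MDPs), by combining a small labeled dataset with a large unlabeled one. Lai, Chang and Wu (2025) carried the method over to kernels in order to escape the linear MDP assumption.

Two restrictions remain in their work. First, the Bellman backup of *every bounded function* must lie in the reproducing kernel Hilbert space (RKHS). This is an infinite-dimensional form of the linear MDP assumption. Value iteration only needs *Bellman completeness*, which asks for backups of functions in the class itself. Second, their rates require well-explored data, and they observe that their coverage condition cannot hold in infinite dimension. This leads to the following question.

*Under Bellman completeness alone, how much unlabeled data must a computationally efficient learner collect?*

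For Euclidean balls, Zanette et al. (2020b) gave a polynomial algorithm when every feature direction can be reached, and left the removal of this condition open. We show that it can be removed at a quasi-polynomial price, and that no learner which accesses the features through evaluations can pay less. Our contributions are as follows.

- **A superpolynomial lower bound.** We construct MDPs in which the Bellman backup maps the unit ball of $\mathbb R^d$ exactly into itself, yet efficient learners need $d^{\Omega(\log H)}$ transitions (Theorem 4.4). No complexity conjecture is used.
- **A matching algorithm.** At constant accuracy and for $d\ge H$, $d^{O(\log H)}$ unlabeled episodes suffice. A task revealed afterwards is solved offline from $\tilde O(H^3d^3/\varepsilon^2)$ labels (Theorem 4.2 and Corollary 4.3).
- **Infinite-dimensional kernels.** The algorithm needs only that the features have known finite-dimensional approximations. If accuracy $\eta$ requires dimension $\eta^{-p}$, with $p\le1$, the worst-case cost of efficient learning is $\varepsilon^{-H^{\Theta(p)}}$ for large $H$ and small $\varepsilon$. The exponent of $1/\varepsilon$ must therefore grow with the horizon for transitions, although it need not for labels.

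## 2 Related Works

Table 1 compares results for $d$-dimensional features. "Ball completeness" means that the reward-free backup maps the unit ball into itself.

**Table 1.** Episodes needed for suboptimality $\varepsilon$.

| Work | Assumptions | Episodes | Computation |
|---|---|---|---|
| Lai et al. (2025) | all bounded functions back up; well-explored data are given | $\tilde O(dH^5/\varepsilon^2)$ | value iteration with penalties |
| Zanette et al. (2020a) | completeness | $\mathrm{poly}(d,H)/\varepsilon^2$ | no efficient method known |
| Zanette et al. (2020b) | ball completeness; explorability | $\tilde O(d^3H^5/\varepsilon^2)$ | polynomial |
| Fan (2026) | completeness; coefficient bound $B$ | $\tilde O(\mathrm{poly}(d,H,B)/\varepsilon^2)$ | polynomial, including in the number of actions |
| Corollary 4.3 | ball completeness | $(d\log\frac H\varepsilon)^{O(\log H)}/\varepsilon^2$ | polynomial in the data, given a greedy oracle |
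| Theorem 4.4 | ball completeness | at least $d^{\Omega(\log H)}$ | up to $\exp(d^{1/8})$ evaluations |

### 2.1 Offline Data Sharing

Hu et al. (2023) and Lai et al. (2025) relabel unlabeled data with a pessimistic reward and run the value iteration of Jin et al. (2021). Their datasets are given, whereas ours must be collected. Online kernel RL under assumptions on the transition law is studied by Yang et al. (2020) and Hu and Simchi-Levi (2026).

### 2.2 Bellman Completeness

Completeness makes both online and reward-free RL statistically tractable (Zanette et al., 2020a; Chen et al., 2022). Efficient algorithms are known for a constant number of actions (Golowich and Moitra, 2024) and for deterministic transitions (Wu et al., 2024; Mhammedi et al., 2026). Fan (2026) handles stochastic transitions and arbitrary finite action sets under a coefficient bound. That running time grows with the number of actions, so it does not conflict with our lower bound. The hardness result of Kane et al. (2022) concerns the weaker assumption that the optimal value functions are linear.

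Several of our tools come from earlier work. Exploration by linear rewards and mean features follows Zanette et al. (2020b) and Mhammedi et al. (2023). We use separate data for each step, as do Xie et al. (2021) and Lai et al. (2025). Halving the horizon is in the spirit of Savitch (1970).

In the lower bound, we view the features at a state as a convex body, as do Golowich and Moitra (2024). Hiding a long direction in a ball is classical (see Brieden et al., 2001). Signals that shrink geometrically along uninformed trajectories appear in Weisz et al. (2021). The new ingredient is a recursion that hides such a signal while keeping the backup exactly linear and never increasing its norm.

## 3 Background

### 3.1 Episodic Markov Decision Process

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H\ge2$, transition operators $\mathbb P_h$, rewards $r_h$ and an initial state $s_0$. Let $z_h\in\mathcal Z=\mathcal S\times\mathcal A$ be the state-action pair at step $h$, and let
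$$\operatorname{SubOpt}(\pi)=V_1^*(s_0)-V_1^\pi(s_0).$$
For $f:\mathcal Z\to\mathbb R$, put $V_f(s)=\max f(s,\cdot)$ and $T_hf=\mathbb P_hV_f$. For steps $a<b$, define the multi-step backup by
$$\mathbb B^r_{b,b}f=f,\qquad \mathbb B^r_{a,b}f=r_a+T_a\mathbb B^r_{a+1,b}f .$$
Thus $\mathbb B^r_{a,b}f(z)$ is the largest expectation of $\sum_{h=a}^{b-1}r_h(z_h)+f(z_b)$ given $z_a=z$.

### 3.2 Assumption of Data and Computation

The learner first runs $N_2$ episodes without seeing rewards. It then requests $N_1$ reward labels on stored pairs and outputs a policy with no further interaction. A label is $r_h(z_h)$ plus conditionally independent, centered, 1-subgaussian noise.

The learner may evaluate the kernel. It may also call a *greedy oracle*, which returns a maximizer of $f(s,\cdot)$ for $f$ in the RKHS. We assume that maximizers exist and are chosen measurably. Running time counts real arithmetic operations and these calls.

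### 3.3 Reproducing Kernel Hilbert Space

Let $k$ be a measurable kernel on $\mathcal Z$ with RKHS $\mathcal H_k$, norm $\|\cdot\|$ and feature map $\phi$, where $\|\phi(z)\|\le1$. We assume $\|r_h\|\le1$. The *mean feature* of a policy is $x_h^\pi=\mathbb E_\pi\phi(z_h)$.

**Assumption 3.1.** For each $\eta\in(0,1]$, the learner has an orthonormal basis of a subspace $E_\eta\subset\mathcal H_k$ such that every $\phi(z)$ is within distance $\eta$ of $E_\eta$. The dimension of $E_\eta$ is at most $D(\eta)$, where $D\ge1$ is nonincreasing.

Following Lai et al., we distinguish three cases.

- *Finite spectrum:* $D(\eta)=d$.
- *Exponential decay:* $D(\eta)=C\log^p(e/\eta)$.
- *Polynomial decay:* $D(\eta)=C\eta^{-p}$.

When the Mercer eigenfunctions are uniformly bounded, these follow from the corresponding decay of the eigenvalues. For example, eigenvalues $O(j^{-\beta})$ with $\beta>1$ give $p=2/(\beta-1)$.

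**Assumption 3.2 (Completeness).** There is a known $R\ge1$ such that, for all $a<b$ and all $f,r_a,\dots,r_{b-1}\in\mathcal H_k$, the backup $\mathbb B^r_{a,b}f$ lies in $\mathcal H_k$ and
$$\|\mathbb B^r_{a,b}f\|\le R\Big(\|f\|+\sum_{h=a}^{b-1}\|r_h\|\Big).$$

This contains three standard assumptions.

- Ball completeness, $\|T_hf\|\le\|f\|$, is the case $R=1$.
- Assumption 3.2 of Lai et al., with constant $R_Q$, gives $\|\mathbb P_hV\|\le2R_Q\|V\|_\infty$ by subtracting two backups. Hence $R=\max(1,2R_Q)$ works.
- Linear completeness with the coefficient bound $\|f\|\le B\|f\|_\infty$ of Golowich and Moitra gives $R=\max(1,B)$.

The last bound cannot hold in infinite dimension, since a unit vector orthogonal to $E_\eta$ has supremum norm at most $\eta$.

We add a dummy step $0$ with a single pair, feature $1\in\mathbb R$, reward $0$ and next state $s_0$. Assumption 3.2 then holds for $a=0$ as well, because $\|f\|_\infty\le\|f\|$.

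## 4 Unsupervised Data Collection

Exploring one step at a time can multiply the error by a power of the dimension at each of $H$ steps. Our algorithm tests coverage over intervals of every length. Coverage over intervals of length $2^{j-1}$ makes planning accurate over length $2^j$, and accurate planning makes the tests at length $2^j$ conclusive. The error is therefore amplified only $O(\log H)$ times.

Fix $\varepsilon,\delta\in(0,1/2]$, and let $L=\lceil\log_2H\rceil$ and $I=2L+2$. Starting from $\eta_I=\varepsilon/(50H)$, define *scales* $i=I,I-1,\dots,0$ by
$$d_i=D(\eta_i),\qquad \rho_i=\frac{\eta_i}{\sqrt{d_i}},\qquad M_i=9D(\rho_i/2)\log\frac e{\rho_i},$$
$$\alpha_I=\frac{\rho_I}{(2R)^{L+1}\sqrt{M_I}},\qquad \alpha_i=\frac{\rho_i}{\sqrt{M_i}}\ \ (i<I),\qquad \eta_{i-1}=\frac{\alpha_i}{120R^2}.\tag{1}$$
Set
$$\xi=\frac{\alpha_0}{5R},\qquad \bar M=(H+1)(I+1)M_0,\qquad n=\big\lceil8\xi^{-2}\log(6H^2\bar M^3/\delta)\big\rceil .$$

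An *anchor* $\sigma$ at step $h$ is a policy for the first $h$ steps, stored with an estimate $\hat x_\sigma$ of its mean feature $x_\sigma$ at that step. The algorithm keeps lists $X_{h,i}$ of anchors. Write
$$X_h=\bigcup_iX_{h,i},\qquad \Lambda_{h,i}=\rho_i^2\,\mathrm{Id}+\sum_{\sigma\in X_{h,i}}\hat x_\sigma\hat x_\sigma^\top .$$
A *batch* consists of $n$ fresh episodes for each step $h$ and each $\sigma\in X_h$. The routine $\mathrm{Plan}(a,b,f)$ of Appendix A uses one batch and returns greedy rules for steps $a+1,\dots,b$.

> **Algorithm 1: Data collection and offline learning**
>
> 1. Let each $X_{0,i}$ contain the empty policy, with $\hat x=1$. All other lists are empty.
> 2. Run a *round*. For all $0\le a<b\le H$ and all $i$, take a $\Lambda_{b,i}$-orthonormal basis of $\Lambda_{b,i}^{-1}E_{\eta_i}$. For each $f$ that is a basis vector or its negative:
>    - Draw a batch, and let $\pi$ be the policy from $\mathrm{Plan}(a,b,f)$ with zero rewards.
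>    - For each $\sigma\in X_a$, run $n$ episodes of $\sigma$ followed by $\pi$. Compute the empirical mean features $\hat x_a,\dots,\hat x_b$.
>    - If $\|\hat x_h\|_{\Lambda_{h,i'}^{-1}}>1$ for some $h$ and $i'$, append this policy and $\hat x_h$ to one such $X_{h,i'}$, and start a new round.
> 3. When a round appends nothing, draw one more batch. This is the unlabeled dataset $\mathcal D_2$.
> 4. Estimate the reward $\hat r$ as in Section 4.1.
> 5. Output the policy $\hat\pi$ from $\mathrm{Plan}(0,H,\hat r_H)$, run on $\mathcal D_2$ with rewards $\hat r$.

### 4.1 Reward Estimation

For a list $X$, targets $t_\sigma$ and a radius $\varrho$, let $\mathrm{Fit}(X,t,\varrho)$ return a feasible point that solves
$$\min_{\|g\|\le\varrho}\ \max_{\sigma\in X}\ |\langle\hat x_\sigma,g\rangle-t_\sigma|$$
to additive accuracy $\xi\varrho/R$. It returns $0$ if $X$ is empty. This is a convex program in the span of the anchors.

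Let $\zeta=\rho_I/\sqrt{M_I}$ and $n_1=\lceil4\zeta^{-2}\log(4HM_I/\delta)\rceil\le n$. For each $h\ge1$ and $\sigma\in X_{h,I}$, label step $h$ in $n_1$ of the episodes of $\sigma$ in $\mathcal D_2$. Let $t_\sigma$ be the average label, and put $\hat r_h=\mathrm{Fit}(X_{h,I},t,1)$.

**Proposition 4.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, every policy $\pi$ and every step $h\ge1$ satisfy
$$\|x_h^\pi\|_{\Lambda_{h,I}^{-1}}\le4\sqrt{d_I},\qquad |\langle x_h^\pi,\hat r_h-r_h\rangle|\le20\eta_I .$$

*Proof.* See Appendix B.1.

The first inequality takes the place of the coverage condition of Lai et al. It is produced by the algorithm and remains meaningful in infinite dimension.

### 4.2 Theoretical Analysis

**Theorem 4.2 (Upper bound).** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies $\operatorname{SubOpt}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. It uses
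$$N_1=O\big(H^3d_IM_I^2\,\varepsilon^{-2}\log(HM_I/\delta)\big)\ \text{ labels},\qquad N_2\le3H\bar M^3n\ \text{ episodes}.$$
Its running time is polynomial in the bound on $N_2$.

*Proof.* See Appendix B.2.

**Corollary 4.3.** Up to a factor $\log(1/\delta)$ and constants depending on $C$ and $p$, the following sample sizes suffice.

| Kernel | Labels $N_1$ | Unlabeled episodes $N_2$ |
|---|---|---|
| Finite spectrum | $\tilde O(H^3d^3\varepsilon^{-2})$ | $\varepsilon^{-2}\,(Rd\log\frac H\varepsilon)^{O(\log H)}$ |
| Exponential decay | $\tilde O(H^3\varepsilon^{-2})$ | $\varepsilon^{-2}\,(R\log\frac H\varepsilon)^{O(\log H)}$ |
| Polynomial decay | $\tilde O(H^3\varepsilon^{-2}(H/\varepsilon)^{3p+p^2})$ | $(RH/\varepsilon)^{O(H^{6p})}$ |

*Proof.* See Appendix B.3.

Our main result shows that the horizon must appear in the exponents for finite spectrum and polynomial decay. It applies to learners stronger than those of Section 3.2. They know the reward, may sample a transition from any pair, and may evaluate $\phi$ in coordinates at any pair. Greedy calls and all other computation are free. The budgets below include one final episode in which the output policy is run, together with any evaluations that policy makes.

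**Theorem 4.4 (Lower bound).**

(a) Let $H\ge256$ and $d\ge H^{28}$. Suppose that a randomized learner uses at most
$$d^{(\log_2H)/128}\ \text{ transitions}\qquad\text{and}\qquad \exp(d^{1/8})\ \text{ feature evaluations}.$$
Then $\mathbb E\operatorname{SubOpt}\ge1/50$ on some MDP that has at most $d$ features and satisfies Assumption 3.2 with $R=1$.

(b) Let $0<p\le1$, $H\ge H_0(p)$ and $\varepsilon\le\varepsilon_0(p,H)$. Suppose that a randomized learner uses at most
$$\varepsilon^{-H^{p/200}}\ \text{ transitions}\qquad\text{and}\qquad \exp(\varepsilon^{-p/100})\ \text{ feature evaluations}.$$
Then $\mathbb E\operatorname{SubOpt}\ge\varepsilon$ on some MDP that satisfies Assumption 3.1 with $D(\eta)=2\eta^{-p}$ and Assumption 3.2 with $R=1$.

*Proof.* See Appendix B.4.

**Remark 4.5.** For $R=1$, constant accuracy and $d\ge H^{28}$, efficient learning thus costs $d^{\Theta(\log H)}$ episodes. Without a limit on computation, polynomially many suffice (Zanette et al., 2020a). Additional unlabeled data therefore reduces the computation needed from $\exp(d^{\Omega(1)})$ to quasi-polynomial.

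**Remark 4.6.** In the hard instances, the features at a state look like a product of balls but contain spikes in secret directions. Following the spikes preserves a *mass* that pays off at the end. Keeping the feature set convex requires a visible disc whose radius grows with this mass. The disc can be moved to a rare state only after the mass available to an uninformed learner has become tiny.

To shrink that mass by a factor $W$, we pass it to a block of features about $W$ times smaller and solve the same problem there. A block at level $x$ then needs one copy of each level $x+1,\dots,m$. Hence $2^m$ blocks make the informative states occur with probability $W^{-m/2}$.

## 5 Conclusion

Under Bellman completeness, few reward labels are needed, but efficient collection of the unlabeled data has a superpolynomial cost. We determined this cost up to constant factors in the exponent for finite spectrum, and up to constant factors in the exponent of $H$ for polynomial decay.

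The lower bound counts evaluations of a feature map on a large action set. It does not cover action sets small enough to enumerate, or a particular kernel such as the Matérn kernel. We also have no matching bound when $H$ is superpolynomial in $d$.

## Appendix A. Value Iteration by Halving

Ordinary fitted value iteration could multiply the norm by $R$ at every step. The following routine refits after each half-interval, so the norm grows only with the recursion depth.

> **Algorithm 2: $\mathrm{Plan}(a,b,f)$, given rewards $r$ and a batch**
>
> 1. Let $K=\|f\|+\sum_{h=a}^{b-1}\|r_h\|$.
> 2. If $b=a+1$, let the rule at step $b$ be greedy for $f$. For $\sigma\in X_a$, let $t_\sigma$ be $\langle\hat x_\sigma,r_a\rangle$ plus the average of $V_f(s_{a+1})$ over the episodes of $\sigma$.
> 3. Otherwise, let $c=\lfloor(a+b)/2\rfloor$. Compute $g_2=\mathrm{Plan}(c,b,f)$ and then $g_1=\mathrm{Plan}(a,c,g_2)$. Let $t_\sigma=\langle\hat x_\sigma,g_1\rangle$.
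> 4. Return $g=\mathrm{Fit}(X_a,t,RK)$, together with the rules chosen for steps $a+1,\dots,b$.

We call $K$ the *size* of the call. Its *defect* is $e=\mathbb B^r_{a,b}f-g$ if $b=a+1$, and $e=g_1-g$ otherwise. Both subcalls have size at most $RK$, so $\|e\|\le2R^2K$. If $b-a\le2^j$, then there are at most $2^t$ calls at depth $t$, each of length at most $2^{j-t}$ and size at most $R^tK$.

Follow any policy through step $a$, and then follow the returned rules. We have
$$\mathbb E\Big[\sum_{h=a}^{b-1}r_h(z_h)+f(z_b)\Big]=\mathbb E\,g(z_a)+\sum_\nu\mathbb E\,e_\nu(z_{a_\nu}).\tag{2}$$
Here $\nu$ runs over the call and all its descendants, and $a_\nu$ is the left endpoint of $\nu$. For $b=a+1$, this holds because the rule is greedy. In general, apply the identity to the right half and then to the left half, and use $g_1=g+e$.

## Appendix B. Proof of Main Results

### B.1 Proof of Proposition 4.1

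By Lemma C.1, $|X_{h,i}|\le M_i$. Hence there are at most $\bar M$ anchors and $\bar M$ rounds. Each round makes at most $H\bar M$ outer calls to Plan. In total, the algorithm draws at most $3H\bar M^3$ groups of $n$ episodes, and each group yields at most $H$ random estimates.

Let $\mathcal E$ be the event that every empirical mean feature is within $\xi$ of its mean, and every average of a function $V_f$ is within $\xi\|f\|$ of its mean.

Within a batch, the input to a call $\mathrm{Plan}(a,a+1,f)$ depends only on the episodes of anchors at later steps. This is also true in the final call, since $\hat r_h$ uses only the episodes of anchors at step $h$. Thus Lemma C.2 applies conditionally to each estimate, and $\Pr(\mathcal E)\ge1-\delta/2$.

Work on $\mathcal E$, with the final lists. Put $|g|_h=\max_{\sigma\in X_h}|\langle\hat x_\sigma,g\rangle|$, an empty maximum being $0$. Say that $x$ is *$i$-covered* at step $h$ if $\|x\|_{\Lambda_{h,i}^{-1}}\le4\sqrt{d_i}$. By (1), for $i<I$,
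$$\alpha_i\le\rho_i\le\eta_i=\alpha_{i+1}/(120R^2).$$

**Lemma B.1.** Let $i<I$. If $x$ is $i$-covered at step $h$, $|g|_h\le\alpha_iK$ and $\|g\|\le2R^2K$, then $|\langle x,g\rangle|\le\alpha_{i+1}K/10$.

*Proof.* We have $\|g\|_{\Lambda_{h,i}}\le\sqrt{M_i}\,|g|_h+\rho_i\|g\|\le3R^2\rho_iK$. Cauchy–Schwarz gives $|\langle x,g\rangle|\le12R^2\eta_iK$. ∎

**Lemma B.2.** Let $0\le j\le L$ and $0<b-a\le2^j$.

1. Every call $\mathrm{Plan}(a,b,f)$ made with the final lists satisfies $|g-\mathbb B^r_{a,b}f|_a\le\alpha_{2j}K$ and $|e|_a\le\alpha_{2j}K$.
2. Follow any $\sigma\in X_a$ and then any policy. The mean feature at step $b$ is $i$-covered for all $2j+1\le i\le I$.

*Proof.* We use induction on $j$ and omit the superscript $r$.

*Part 1 when $b=a+1$.* The function $\mathbb B_{a,b}f$ is feasible for Fit. It misses each target by at most $\xi\|T_af\|+\xi\|f\|\le2R\xi K$. So $g$ misses each target by at most $3R\xi K$, and $|e|_a\le5R\xi K=\alpha_0K$.

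*Part 1 when $b>a+1$.* Let $w=g_2-\mathbb B_{c,b}f$. Then $\|w\|\le2RK$, and $|w|_c\le\alpha_{2j-2}K$ by induction. Apply part 2 to $[a,c]$ and Lemma B.1 at scale $2j-1$. This gives $|\mathbb Ew(z_c)|\le\alpha_{2j}K/10$ for every continuation of every $\sigma\in X_a$.

The optimal values for the terminal functions $g_2$ and $\mathbb B_{c,b}f$ therefore differ by at most this amount:
$$|\langle x_\sigma,\mathbb B_{a,c}g_2-\mathbb B_{a,b}f\rangle|\le\alpha_{2j}K/10 .$$
Replacing $x_\sigma$ by $\hat x_\sigma$ costs at most $2R^2\xi K\le R\alpha_0K$. By induction, $|g_1-\mathbb B_{a,c}g_2|_a\le R\alpha_{2j-2}K$. Together these give
$$|g_1-\mathbb B_{a,b}f|_a\le\alpha_{2j}K/5 .$$
Since $\mathbb B_{a,b}f$ is feasible, $|g-g_1|_a\le(\alpha_{2j}/5+\xi)K$. Both claims follow.

*Part 2.* Fix $\sigma\in X_a$ and $i\ge2j+1$, and write $\Lambda=\Lambda_{b,i}$. Let $f$ be one of the signed basis vectors tested for $(a,b,i)$ in the last round. Then $\|f\|_\Lambda=1$ and $K=\|f\|\le1/\rho_i$.

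Let $x_h$ be the true mean features of the policy tested from $\sigma$. Since the test passed, for all $a\le h\le b$ and all $i'$,
$$\|x_h\|_{\Lambda_{h,i'}^{-1}}\le1+\xi/\rho_{i'}\le2 .$$
In particular, $\langle x_b,f\rangle\le2$. Apply part 1 and Lemma B.1 to the defects in (2), using scale $2(j-t)$ at depth $t$. This yields
$$\langle x_\sigma,g\rangle\le2+\frac K{10}\sum_{t=0}^j(2R)^t\alpha_{2(j-t)+1}\le2+\frac{\alpha_{2j+1}K}5 .$$
Using part 1 once more,
$$\langle x_\sigma,\mathbb B_{a,b}f\rangle\le\langle x_\sigma,g\rangle+(\alpha_{2j}+2R\xi)K\le2+\alpha_{2j+1}K\le3 .$$

The left side is the maximum of $\mathbb Ef(z_b)$ over all continuations of $\sigma$. Hence the mean feature $x$ of any continuation satisfies $|\langle x,f\rangle|\le3$ for every basis vector $f$.

The vectors $\Lambda^{1/2}f$ form an orthonormal basis of $\Lambda^{-1/2}E_{\eta_i}$. So the projection of $\Lambda^{-1/2}x$ on this subspace has squared norm at most $9d_i$. The distance of $\Lambda^{-1/2}x$ from the subspace is at most $\eta_i/\rho_i=\sqrt{d_i}$. Therefore $\|x\|^2_{\Lambda^{-1}}\le10d_i$. ∎

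Take $a=0$ and $j=L$ in part 2. Every $x_h^\pi$ is then both $(I-1)$-covered and $I$-covered. This proves the first inequality of Proposition 4.1.

A centered label is subgaussian with variance proxy $2$. So, with probability at least $1-\delta/2$, all label averages satisfy $|t_\sigma-\langle x_\sigma,r_h\rangle|\le\zeta$. Since $r_h$ is feasible for Fit, every $\sigma\in X_{h,I}$ satisfies
$$|\langle\hat x_\sigma,\hat r_h-r_h\rangle|\le2(\zeta+\xi)+\xi\le3\zeta .$$
Thus $\|\hat r_h-r_h\|_{\Lambda_{h,I}}\le3\rho_I+2\rho_I$. Cauchy–Schwarz gives the second inequality. ∎

### B.2 Proof of Theorem 4.2

Work on the event of Appendix B.1. The final call has size at most $H$. By Lemma B.2, it returns a number $g$ within $\alpha_{2L}H$ of the optimal value for $\hat r$.

All mean features of $\hat\pi$ are $(I-1)$-covered. Apply Lemma B.1 at scale $I-1$ to every defect in (2). The value of $\hat\pi$ under $\hat r$ is then within $(2R)^{L+1}\alpha_IH/10$ of $g$. By (1), $\hat\pi$ is $H\eta_I$-optimal for $\hat r$. Proposition 4.1 now gives
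$$\operatorname{SubOpt}(\hat\pi)\le H\eta_I+2\cdot20H\eta_I\le\varepsilon .$$

There are at most $HM_In_1$ labels, and the episodes were counted in Appendix B.1. Every vector in the algorithm is a linear combination of observed features and basis vectors of the spaces $E_{\eta_i}$. All inverses, orthonormal bases and convex programs can therefore be computed from Gram matrices of polynomial size. ∎

### B.3 Proof of Corollary 4.3

Put $\lambda_i=\log(1/\eta_i)$ for $-1\le i\le I$. By (1),
$$\lambda_{i-1}=\lambda_i+\tfrac12\log(d_iM_i)+\log(120R^2),$$
with an extra term $(L+1)\log(2R)$ when $i=I$.

For finite spectrum, summing gives $\lambda_{-1}\le\log(1/\varepsilon)+O(L)\log(2Rd\lambda_{-1})$. It follows that
$$\lambda_{-1}\le\log(1/\varepsilon)+O(L)\log\big(2Rd\log(H/\varepsilon)\big).$$
For exponential decay, $d_iM_i$ is polynomial in $\lambda_i$, so the same bound holds without $d$.

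For polynomial decay, $\lambda_{i-1}\le(1+p)^2\lambda_i+O(\log2R)$, apart from the extra term. Iterate $2L+3$ times and use $4\log_2(1+p)<5.8p$. This gives $\lambda_{-1}=O(H^{6p}\log(RH/\varepsilon))$.

Substituting into Theorem 4.2 proves the bounds on $N_2$. The bounds on $N_1$ involve only the scale $\eta_I=\varepsilon/(50H)$. ∎

### B.4 Proof of Theorem 4.4

Both parts use one construction. Notation in this subsection is local. We speak of *layers* $0,\dots,H$, and *step* $h$ leads from layer $h$ to layer $h+1$.

#### The tree and the schedule

Fix integers $x_0\ge0$ and $m\ge4x_0+4$. Fix also a nondecreasing function $g$ from $\{x_0,x_0+1,\dots\}$ to the positive integers.

We build a rooted tree. Each node $v$ has a *level* $x(v)$ and an *exponent* $e(v)$, and we abbreviate $g(v)=g(x(v))$. The root has level $x_0$ and exponent $0$. Let $k=k(v)\le m$ be the least nonnegative integer with $x(v)+kg(v)\ge m$. Then $v$ has children $v_1,\dots,v_k$, with
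$$x(v_i)=x(v)+ig(v),\qquad e(v_i)=e(v)+(i-1)g(v).$$
Every node satisfies $e(v)\le x(v)$ and $e(v)<m$. Write $v\preceq w$ if $w$ lies in the subtree rooted at $v$.

Let $Z$ be the number of nodes. Take integers
$$H\ge\max\{16,(m+1)Z+1\},\qquad W\ge\max\{H^4,16^m\},\tag{3}$$
and put $\kappa_v=W^{-2g(v)}$ and $q=W^{-m/2}$.

The *visit* of $v$ consists of one opening step, then the visits of $v_1,\dots,v_k$, and then $m$ closing steps. The root is opened at step $0$, so its visit ends by step $H-2$. Any remaining steps up to $H-2$ are idle.

Each pair in layers $0,\dots,H-1$ will carry masses $\mu_v\ge0$. Each step has a map $\psi$ on the nodes. It is the identity, except that a step opening a child sends the parent to that child. Let
$$P_v=\sum_{w:\ v\preceq\psi(w)}\mu_w$$
be the mass in the subtree of $v$ after this move. Each step also assigns to $v$ a *radius* $b_v$ and a *reserve* $c_v$.

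| Step | $b_v$ | $c_v$ |
|---|---|---|
| before the visit of $v$ | $0$ | $0$ |
| opening of $v$ | $W^{-e(v)}$ | $0$ |
| during the visit of $v_i$ | $W^{-e(v_i)}$ | $P_{v_1}+\dots+P_{v_{i-1}}$ |
| closing step $l=0,\dots,m-1$ | $W^{-\min\{m,\ e(v)+kg(v)+l\}}$ | $P_v$ |
| after the visit of $v$ | $W^{-m}$ | $P_v$ |

Three facts can be read from the table.

- We have $b_w\le b_v\le W^{-e(v)}$ whenever $v\preceq w$.
- Once $v$ is open, its next radius is at least $W^{-g(v)}$ times its current radius.
- At its opening, a child has the same radius as its parent.

Finally, define scales $t_v$ at each layer. The root has $t_v=W^{-x_0}$. If $v$ is the $i$th child of its parent, let
$$t_v=4^{-i}\,2^{-j}\,W^{e(v)-x(v)},$$
where $j$ counts its later siblings opened before that layer. Then $4^{-m}\le t_vW^{x(v)-e(v)}\le1$. For a child $v$ of $w$, with the two scales taken at any layers, (3) gives
$$t_v/t_w\le W^{-1/2},\qquad \kappa_wt_w/t_v\le W^{-1/2}.\tag{4}$$

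#### The convex bodies

Give node $v$ a Euclidean block of dimension $W^{6g(v)}$, containing a secret unit vector $u_v$. Let $Y$ be the orthogonal sum of the blocks. For $\theta\in Y$, let $\theta_v$ be its block $v$, and let $\theta_v^\perp$ be the part of $\theta_v$ orthogonal to $u_v$. In block $v$, define
$$\Delta_v=\{y\perp u_v:\|y\|\le1\},\qquad C_v=\{y:\|y\|\le2,\ |\langle u_v,y\rangle|\le1\},$$
$$C_v'=\{su_v+y:\ |s|\le1,\ y\perp u_v,\ \|y\|\le\sqrt{4-s^2}-1\}.$$
These sets are convex, and $C_v=C_v'+\Delta_v$. Sums of sets are Minkowski sums.

Let $S_w$ be the convex hull of the point $\sum_{v\preceq w}u_v$ and the set $\sum_{v\preceq w}\kappa_v\Delta_v$. At a given step, for $\mu,c'\ge0$ with $P_v\le b_v+c_v'$ for all $v$, define the compact convex set
$$K(\mu,c')=\sum_w\mu_wS_{\psi(w)}+\sum_v\kappa_v\big[b_vC_v'+(b_v+c_v'-P_v)\Delta_v\big].$$

Write $\mathsf h_K(\theta)=\max_{y\in K}\langle y,\theta\rangle$ and $\ell_v(\theta)=\langle u_v,\theta_v\rangle-\kappa_v\|\theta_v^\perp\|$. Then
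$$\mathsf h_{S_w}(\theta)=\sum_{v\preceq w}\kappa_v\|\theta_v^\perp\|+\Big(\sum_{v\preceq w}\ell_v(\theta)\Big)_+ .$$
When we add the support functions, the terms $\kappa_vP_v\|\theta_v^\perp\|$ cancel. This leaves
$$\mathsf h_{K(\mu,c')}(\theta)=\sum_w\mu_w\Big(\sum_{v\preceq\psi(w)}\ell_v(\theta)\Big)_++\sum_v\kappa_v\Big(b_v\mathsf h_{C_v}(\theta_v)+c_v'\|\theta_v^\perp\|\Big).\tag{5}$$

#### The MDP

Actions are points of the unit ball of $Y$. A state in layer $1\le h\le H-1$ is a sequence of $h-1$ actions, each followed by a *tag* in $[0,1]$. There is one further secret, $\omega^*\in(0,1]$. At steps $1,\dots,H-2$, the transition appends the action and a tag. The tag is $\omega^*$ with probability $q$, and $0$ otherwise.

We attach a body to each of these states, and masses to each pair, by recursion. The pair in layer $0$ has mass $1/2$ at the root and no other mass. The initial state has the body $K(\mu,0)$ of step $0$.

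A pair in layer $h\le H-2$ is *quiet* if $P_v\le b_v$ for all $v$ at step $h$. For $h\ge1$, its successor with tag $\omega$ has the body
$$\begin{cases}K(\mu,c)&\text{if the pair is not quiet},\\ K(\mu,c/q)&\text{if it is quiet and }\omega=\omega^*,\\ K(\mu,0)&\text{if it is quiet and }\omega\ne\omega^*.\end{cases}\tag{6}$$
Expression (5) is affine in $c'$. Hence the expected support function of the next body is always that of $K(\mu,c)$.

At a state in layer $h$ with body $K$, action $\theta$ selects the point $y$ of least norm among the maximizers of $\langle\cdot,\theta\rangle$ on $K$. The feature of this pair is
$$\phi=\gamma_h\big(1,(t_vy_v)_v\big)\in\mathbb R\oplus Y,\qquad \gamma_h=\tfrac14(1+1/H)^{-h}.$$
Its masses are
$$\mu_v=\langle u_v,y_v\rangle-\sum_i\langle u_{v_i},y_{v_i}\rangle+o_v,\qquad o_v=\kappa_vb_v+\sum_i\kappa_{v_i}b_{v_i},\tag{7}$$
where the radii are those of step $h-1$.

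A greedy action for $f=(f_0,\theta)$ is any positive multiple of $(t_v\theta_v)_v$ in the unit ball. The greedy oracle returns such an action, and so reveals nothing about the secrets.

Layer $H$ has a goal state, with feature $(1,0)$ and reward $1$, and a failure state, with feature and reward $0$. All earlier rewards are zero. From layer $H-1$, the goal is reached with probability
$$\tfrac12\gamma_{H-1}W^{-x_0}\sum_v\mu_v .\tag{8}$$

**Lemma B.3.** The construction is well defined, and $\|\phi\|\le1$. Block $v$ of every feature has norm at most $\frac14(2W^{-x(v)}+W^{-m/2})$.

*Proof.* For a point of $S_w$, the components along $u_v$ share one value in $[0,1]$ for $v\preceq w$, and vanish for all other $v$. Discs contribute nothing to these components. The set $\kappa_vb_vC_v'$ contributes at most $\kappa_vb_v$ in absolute value. By (7), any point of any $K(\mu,c')$ therefore has new masses
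$$\mu_v'=\sum_{w:\ \psi(w)=v}\lambda_w\mu_w+\iota_v,\qquad \lambda_w\in[0,1],\quad 0\le\iota_v\le2o_v .\tag{9}$$
In particular, masses stay nonnegative. The mass added to a subtree in one step is at most
$$\sum_{w\succeq v}2o_w\le4H\kappa_vb_v\le\frac{W^{-g(v)}b_v}{2H}.\tag{10}$$

Let $\tau_h=\frac12+\frac h{2H}$. We show by induction that, at step $h$,
$$P_v\le\tau_hW^{-e(v)},\qquad P_v-c_v\le\tau_hb_v .\tag{11}$$
This holds at step $0$. It also holds for nodes not yet opened, where $P_v=0$.

Suppose that $v$ was opened before step $h$. No further mass is moved into its subtree, so (9) and (10) give the first inequality. For the second, there are three cases.

- *The step opens $v_i$ with $i\ge2$.* Here $P_v-c_v=\mu_v$. The mass at $v$ was moved away when $v_{i-1}$ was opened, and only the terms $\iota_v$ have accumulated since. By (10), their total is at most $W^{-g(v)}W^{-e(v_{i-1})}/2=b_v/2$.
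- *The step is any other step in the visit of a child of $v$.* The radius of $v$ and the set of children in its reserve are unchanged from the previous step. By (9) and (10), $P_v-c_v$ grows by at most $b_v/(2H)$.
- *The step is a closing step of $v$, or later.* Here $P_v-c_v=0$.

Now suppose that $v$ is opened at step $h$ and has parent $w$. Then $P_v=\mu_w=P_w-c_w$ and $b_v=b_w=W^{-e(v)}$. So (11) for $v$ follows from (11) for $w$. This completes the induction.

By (11), all coefficients in the bodies (6) are nonnegative. The total mass never exceeds $1$, so (8) is a probability.

A point of $K(\mu,c')$ satisfies $\|y_v\|\le P_v+\kappa_v(3b_v+c_v')$. For $c'\in\{0,c\}$, this gives $t_v\|y_v\|\le2W^{-x(v)}$.

For $c'=c/q$, the pair is quiet, and we claim that $t_vc_v\le HW^{-m}$. During the visit of a child, each finished child has $P_{v_i}\le b_{v_i}=W^{-m}$. From the first closing step onwards, $t_vc_v\le t_vb_v\le W^{-m}$, because $x(v)+kg(v)\ge m$. Thus the term $c_v/q$ adds at most $W^{-m/2}$ to $t_v\|y_v\|$.

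This proves the bound on each block. Summing squares gives $\|\phi\|^2\le(1+9+9H/W)/16\le1$. ∎

The bodies in layer $H-1$ have nonempty interior, so the features span $\mathbb R\oplus Y$. We may therefore identify this Euclidean space with $\mathcal H_k$.

**Lemma B.4.** Every backup $T_hf$ is linear in $\phi$, and $\|T_hf\|\le\|f\|$.

*Proof.* Let $f=(f_0,\theta)$. By (7), the mass in the subtree of $v$ equals $\langle u_v,y_v\rangle+\sum_{w\succeq v}o_w$. Also, $\sum_wo_w\le2HW^{-2}$.

For $h=H-1$, the backup is $f_0$ times (8). The coefficient vector of (8) is $\frac12(W^{-x_0}\sum_wo_w,\ u_{\rm root})$, which has norm at most $1$.

Let $1\le h\le H-2$, and let $t$ and $t'$ be the scales in layers $h$ and $h+1$. Put $\ell_v=\ell_v(\theta)$ and $F(w)=(\sum_{v\preceq w}t_v'\ell_v)_+$. By (5) and (6),
$$\frac{T_hf}{\gamma_{h+1}}=f_0+\sum_w\mu_wF(\psi(w))+\sum_v\kappa_vt_v'\Big(b_v\mathsf h_{C_v}(\theta_v)+c_v\|\theta_v^\perp\|\Big).\tag{12}$$
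This is linear in $(1,(t_vy_v)_v)$. We bound its coefficients in three groups. Blocks not opened before step $h$ have $y_v=0$, and we give them coefficient $0$.

*The first sum.* By (7), its coefficient on $t_vy_v$ is $A_vu_v$, where
$$A_v=\frac{F(\psi(v))-F(\psi(\mathrm{parent}(v)))}{t_v}.$$
The second term is omitted at the root. The positive part is 1-Lipschitz, so $|A_v|\le|\ell_v|$ if no child is opened.

Suppose instead that the child $w_i$ of $w$ is opened. Block $w_i$ has coefficient $0$, and the bound changes only at $w$ and at the earlier children $w_l$, $l<i$. The scales of these children are halved in this step. By (4) and the definition of the scales,
$$|A_w|\le|\ell_w|+W^{-1/2}|\ell_{w_i}|,\qquad |A_{w_l}|\le\tfrac12|\ell_{w_l}|+2^{-(i-l)-1}|\ell_{w_i}| .$$
The second inequality gives $\sum_{l<i}A_{w_l}^2\le\sum_{l\le i}\ell_{w_l}^2$. Since $|\ell_v|\le(1+\kappa_v)\|\theta_v\|$, in both cases
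$$\|A\|\le(1+W^{-1/2})\|\ell\|\le(1+3W^{-1/2})\|\theta\| .$$

*The reserves.* The mass in the subtree of $v$ is a term only of $c_v$ and of the reserve of its parent. By (4), the resulting coefficient on $t_vy_v$ has norm at most $2W^{-1/2}\|\theta\|$. Over all blocks, these coefficients have norm at most $2\sqrt{H/W}\,\|\theta\|$.

*The constant terms.* Apart from $f_0$, these come from the offsets $o_w$ and the sets $C_v$. Their sum is at most $8H^2W^{-2}\|\theta\|$.

By (3), the coefficient vector of (12) thus has norm at most $(1+1/H)\|f\|$. The ratio $\gamma_{h+1}/\gamma_h$ cancels this factor. ∎

Call an action *generic* if, for every $v$, either $\theta_v=0$ or $|\langle u_v,\theta_v\rangle|<\kappa_v\|\theta_v\|/2$.

**Lemma B.5.** Consider a pair in layer $1\le h\le H-1$. Suppose that its past actions and its current action $\theta$ are generic, and that none of its tags is $\omega^*$. Then, with the radii of step $h-1$,
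$$y_v=2\kappa_vb_v\,\theta_v/\|\theta_v\|,\qquad\text{where }y_v=0\text{ if }\theta_v=0.\tag{13}$$
If $h\le H-2$, the pair is quiet. If $h=H-1$, the probability (8) is at most $q$.

*Proof.* By induction, the body of the state is $K(\mu,0)$. Near $\theta$, among vectors with the same zero blocks, every $\ell_v$ is nonpositive. There, (5) equals $\sum_v2\kappa_vb_v\|\theta_v\|$. Differentiating shows that every maximizer satisfies (13) on the nonzero blocks.

The point (13) lies in $\sum_v\kappa_vb_vC_v$, which is contained in $K(\mu,0)$ by (5). It is therefore the maximizer of least norm.

By (7), its masses are at most $2o_v$. By (10), the subtree of $v$ has mass at most $W^{-g(v)}b_v$. For an open node, this is at most its next radius. A node opened at the next step receives only the mass at its parent, and has the same radius as its parent. So the pair is quiet.

At step $H-2$, the radius of the root is at most $W^{-(m-1)}$. The total mass in layer $H-1$ is then at most $W^{-m}\le q$. ∎

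**Lemma B.6.** Suppose that a learner uses at most $W^{m/4}$ transitions and $e^W$ feature evaluations. Then, for some choice of secrets, $\mathbb E\operatorname{SubOpt}\ge W^{-x_0}/50$.

*Proof.* By (5), the action $u_{\rm root}$ selects a point with $\langle u_{\rm root},y_{\rm root}\rangle\ge\sum_w\mu_w$. Playing this action throughout keeps the total mass at least $1/2$. By (8),
$$V_1^*(s_0)\ge\gamma_{H-1}W^{-x_0}/4\ge W^{-x_0}/44 .$$

Draw the vectors $u_v$ and the tag $\omega^*$ independently and uniformly. Run the learner, including its final episode, in a *null environment*. In that environment, features are given by (13), sampled tags are always $0$, and the goal is never reached. The queries of this run are independent of the secrets.

The run makes at most $2e^W$ queries, each containing at most $H$ actions. Almost surely none contains $\omega^*$. By Lemma C.3 and (3), the probability that some action is not generic is at most
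$$4H^2e^We^{-W^2/8}\le W^{-m/4}.$$

Otherwise, Lemma B.5 shows that the true feature map gives the null answers to these queries. It also shows that each true transition gives the null outcome with probability at least $1-q$. We can thus couple the true run and the null run so that they differ with probability at most $W^{-m/4}+qW^{m/4}=2W^{-m/4}$.

Returns lie in $[0,1]$ and vanish in the null run. So the expected value of the output policy is at most $2W^{-m/4}\le W^{-x_0}/500$. This bound on the average holds for some fixed secrets, and $1/44-1/500>1/50$. ∎

#### Choice of parameters

*Part (a).* Take $x_0=0$, $g\equiv1$, $m=\lfloor\frac12\log_2H\rfloor$ and $W=\lfloor d^{1/7}\rfloor$. A node of level $x$ has one child at each level $x+1,\dots,m$, so $Z=2^m$. Condition (3) holds, and the dimension is $1+ZW^6\le d$. Moreover, $W\ge d^{1/8}$ and $m\ge\frac14\log_2H$. Lemmas B.3, B.4 and B.6 prove the claim.

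*Part (b).* Take
$$\beta=p/48,\qquad x_0=\lceil1/\beta\rceil,\qquad g(x)=\lfloor\beta x\rfloor,\qquad a=1+4/\beta,$$
$$m=\lfloor H^{1/(a+1)}/4\rfloor,\qquad W=\lfloor(50\varepsilon)^{-1/x_0}\rfloor .$$
For large $H$, we have $m\ge4x_0+4$, and all levels are below $2m$. The $i$th child of a node of level $x$ has level at least $x(1+i\beta/2)$. Also,
$$\sum_{i\ge1}(1+i\beta/2)^{-a}\le\frac2{\beta(a-1)}=\frac12 .$$
Induction from the leaves shows that a subtree of level $x$ has at most $2(2m/x)^a$ nodes. Hence $(m+1)Z\le2(2m)^{a+1}\le H/2$, and (3) holds for small $\varepsilon$.

By Lemma B.3, block $v$ of every feature has norm at most $W^{-x(v)/4}$. Let $E_\eta$ be spanned by the constant coordinate and the blocks with $W^{-x(v)/4}>\eta/H$. This subspace does not depend on the secrets, and every feature is within $\eta$ of it.

Each included block has dimension at most $W^{6\beta x(v)}\le(H/\eta)^{p/2}$. If any block is included, then $\eta<HW^{-1/4}$. For small $\varepsilon$, this implies $H^{1+p/2}\le\eta^{-p/2}$. In all cases, therefore,
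$$\dim E_\eta\le1+\eta^{-p}\le2\eta^{-p}.$$

Finally, $W\ge\varepsilon^{-1/(2x_0)}\ge\varepsilon^{-p/100}$ for small $\varepsilon$. Since $a+1\le194/p$, we have $m/(8x_0)\ge H^{p/200}$ for large $H$. The budgets in the theorem are thus within those of Lemma B.6, and $W^{-x_0}/50\ge\varepsilon$. ∎

## Appendix C. Supporting Lemmas

The first lemma combines the determinant potential (Abbasi-Yadkori et al., 2011) with the truncation argument of Vakili et al. (2021).

**Lemma C.1.** Let $\rho\le1$, and let $x_1,\dots,x_M$ be convex combinations of features. Suppose that, for each $l$,
$$\Big\langle x_l,\Big(\rho^2\,\mathrm{Id}+\sum_{i<l}x_ix_i^\top\Big)^{-1}x_l\Big\rangle>1 .$$
Then $M\le9D(\rho/2)\log(e/\rho)$.

*Proof.* Let $G$ be the Gram matrix. The matrix determinant lemma gives $\det(\mathrm{Id}+G/\rho^2)\ge2^M$.

Projecting on $E_{\rho/2}$ and its complement splits $G$ into two positive semidefinite matrices. The first has rank at most $D=D(\rho/2)$ and trace at most $M$. The second has trace at most $M\rho^2/4$. By concavity of $\log\det$,
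$$M\log2\le D\log\Big(1+\frac M{D\rho^2}\Big)+\frac M4 .$$
Put $t=M/D$ and use $\log(1+t)\le0.2t+0.81$. This gives $0.24t\le0.81+2\log(1/\rho)$, and the claim follows. ∎

**Lemma C.2.** Consider $n$ i.i.d. random vectors of norm at most $1$ in a Hilbert space. With probability at least $1-\delta$, their average is within $(1+\sqrt{2\log(1/\delta)})/\sqrt n$ of their mean.

*Proof.* The expected distance is at most $n^{-1/2}$. Changing one vector changes the distance by at most $2/n$. Apply the bounded differences inequality. ∎

**Lemma C.3 (Ball, 1997, Lemma 2.2).** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $\theta\ne0$ be fixed, and let $0\le t<1$. Then
$$\Pr\big(|\langle u,\theta\rangle|\ge t\|\theta\|\big)\le2e^{-nt^2/2}.$$
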